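# THE MINIMAX REGRET OF ROUTING TRAFFIC THAT CAUSES ITS OWN CONGESTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study routing with unknown congestion functions when the routed traffic adds to the congestion. On each of $T$ time steps, an adversary chooses the background flows and a batch of requests of total volume $\delta\in[0,1]$. The algorithm routes the batch and receives a noisy report from one vehicle. The edges form $m$ blocks of at most $d$ edges, and the costs in each block are an unknown monotone map of its flows.

For every fixed $d$ and every $\delta\ge T^{-1/(d+2)}$, we show that the minimax regret per unit of traffic is
$$\tilde\Theta\big(m\,(T/\delta)^{(d+1)/(d+3)}\big).$$
The congestion functions need not be continuous. For smaller batches and Lipschitz costs, the minimax regret is $\tilde\Theta(mT^{(d+1)/(d+2)})$. In particular, when each edge's cost depends only on its own flow, the known rate $T^{2/3}$ is optimal for single vehicles, but batches of constant size admit regret $\tilde O(|E|\sqrt T)$ for all bounded nondecreasing congestion functions. The algorithm can be implemented in polynomial time if the costs have a potential or the network is acyclic.

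## 1 INTRODUCTION

A navigation platform has to learn how travel times respond to traffic while it is directing that traffic. The paper *Robust Learning for Congestion-Aware Routing* (henceforth RLCR) formulated this problem without parametric assumptions. Each edge has an unknown nondecreasing Lipschitz congestion function, an adversary sets the flows and requests, and the platform routes one car at a time. RLCR proved regret $\tilde O(|E|T^{2/3})$ and conjectured that $\sqrt T$ is unattainable.

That model leaves out two features of congestion. First, the platform's decision does not affect the flows it is charged for, whereas a large platform can congest a road by recommending it. Second, roads interact: the delay at a junction depends on the cross traffic as well.

Both features appear to make learning harder. The platform now needs to know the costs at flows that have not occurred, and the functions to be learned are multivariate. Treating the flows on $d$ interacting edges as a context suggests the exponent $(d+1)/(d+2)$, and that approach requires a Lipschitz bound.

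In this paper, we determine the minimax regret with both features present, up to a logarithmic factor. We find that causing congestion makes learning *easier*, even though the platform still gets only one report per step. Once the batch size passes a threshold, the regret falls polynomially and the Lipschitz assumption becomes unnecessary.

### 1.1 MODEL

Consider a directed graph $(V,E)$ whose edges are partitioned into known blocks $E_1,\dots,E_m$ of size at most $d$. A block might consist of the approaches to one junction. By adding unused edges of cost zero, we assume that every block has size exactly $d$. For $x\in\mathbb R^E$, let $x_j$ be its restriction to $E_j$.

Block $j$ has an unknown measurable cost map $f_j:[0,2]^d\to[0,1]^d$ that is *monotone*:
$$\langle f_j(x)-f_j(y),\,x-y\rangle\ge0\qquad\text{for all }x,y.$$
This is the standard assumption for interacting roads (Smith, 1979; Dafermos, 1980). For $d=1$ it says that each congestion function is nondecreasing. Write $f(x)=(f_j(x_j))_j$. We say that $f$ *has a potential* if $f(x)$ is a subgradient at $x$ of one convex function $F$, for all $x$. This always holds for $d=1$.

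Fix a horizon $T\ge3$ and a batch size $\delta\in[0,1]$. Step $t$ proceeds as follows.

1. An adaptive adversary reveals background flows $b^t\in[0,1]^E$ and a list of source–destination pairs, each carrying an equal share of the batch.
2. The algorithm splits each share among simple paths. Its *load* $\phi^t\in[0,1]^E$ records the fraction of the batch that uses each edge. The feasible loads form a polytope $K_t$, and the resulting flow is $x^t=b^t+\delta\phi^t$.
3. One vehicle is drawn uniformly from the batch. For each block $j$ that its path meets, the algorithm observes $g_j^t=f_j(x_j^t)+\eta_j^t$.

The noise has entries in $[-1,1]$ and has mean zero given everything that precedes it, including the path. It may be correlated across edges.

Suppose that the vehicles move one after another from load $\phi$ to load $\phi'$. The average time that a vehicle saves when it moves is
$$S_t(\phi,\phi')=\int_0^1\Big\langle f\big(b^t+\delta((1-s)\phi+s\phi')\big),\ \phi-\phi'\Big\rangle\,ds .$$
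The *regret* compares us with the best alternative separately on every step:
$$R_T=\mathbb E\sum_{t=1}^T\ \sup_{\phi'\in K_t}S_t(\phi^t,\phi').$$

For $d=1$ and $\delta=0$, this is the model of RLCR with flows, costs and noise normalized. The feedback and the regret are the same as theirs.

If $\delta>0$ and $f$ has a potential, then
$$S_t(\phi,\phi')=\big(F(b^t+\delta\phi)-F(b^t+\delta\phi')\big)/\delta.\tag{1}$$
When the vehicles enter in turn and each pays the cost at the flow it finds, as in RLCR, the total driving time of the batch is $F(b^t+\delta\phi)-F(b^t)$. The regret is then the excess driving time per unit of traffic, relative to the best routing of each batch. The function $F$ is the potential of Beckmann et al. (1956), whose minimizers are the Wardrop equilibria. With or without a potential, $\sup_{\phi'}S_t(\phi,\phi')$ is at least the Minty gap $\sup_{\phi'}\langle f(b^t+\delta\phi'),\phi-\phi'\rangle$.

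Very small batches require some continuity. At $\delta=0$, an adversary can force linear regret by bisecting toward the jump of a step function. We call the costs *$L$-Lipschitz* if each $f_j$ extends to a monotone $L$-Lipschitz map $[-1,3]^d\to[0,1]^d$. For $d=1$, every nondecreasing $L$-Lipschitz function extends in this way.

### 1.2 OUR CONTRIBUTION

Throughout the paper, let
$$\kappa=\frac2{d+3},\qquad \ell=\max\{\delta,\ T^{-1/(d+2)}\}.$$
Our main result is the following upper bound.

**Theorem 1.1.** *If $\delta\ge T^{-1/(d+2)}$, then for every network and all monotone costs, Algorithm 1 has regret*
$$R_T\le C\,m\,(T/\ell)^{\frac{d+1}{d+3}}(\log T)^{\frac2{d+3}},$$
*where $C$ depends only on $d$. For smaller $\delta$, the same bound holds for $L$-Lipschitz costs, with $C$ depending on $d$ and $L$. The algorithm does not need to know $L$.*

The dependence on $T$, $\delta$ and $m$ is optimal, apart from the logarithm.

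**Theorem 1.2.** *For every $d\ge1$ and $m\ge2$ there is an acyclic network on which, for all $T\ge3$ and $\delta\in[0,1]$, every algorithm has worst-case regret*
$$R_T\ge c\,m\,(T/\ell)^{\frac{d+1}{d+3}},$$
*where $c>0$ depends only on $d$. This holds even if every edge is observed on every step, the requests and background flows are known in advance, and the costs are $1$-Lipschitz, are nondecreasing in every flow, and have a potential.*

The two theorems give the following exponents of $T$.

| Batch size | $d=1$ | $d=2$ | $d=3$ | General $d$ |
|---|---|---|---|---|
| $\delta\le T^{-1/(d+2)}$, Lipschitz costs | $2/3$ | $3/4$ | $4/5$ | $(d+1)/(d+2)$ |
| Constant $\delta$, any monotone costs | $1/2$ | $3/5$ | $2/3$ | $(d+1)/(d+3)$ |

RLCR's theorem is the upper bound in the top left entry, and Theorem 1.2 confirms their conjecture. That case of the lower bound adapts a familiar nonparametric construction (Rigollet & Zeevi, 2010). Our main contribution is the second row and the transition between the rows.

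Algorithm 1 computes a fixed point on each step. Randomization removes the need for this.

**Theorem 1.3.** *Fix $d$. Suppose that (a) the costs have a potential, or (b) the network is acyclic. Then a randomized algorithm attains the bound of Theorem 1.1. On each step it uses polynomially many arithmetic operations, shortest path computations, and convex quadratic programs of polynomial size. The polynomials are in $T$ and the sizes of the graph and the request list.*

### 1.3 RELATED WORK

**Comparison with contextual bandits.** For Lipschitz contexts of dimension $d$ and finitely many arms, the optimal exponent is $(d+1)/(d+2)$ (Rigollet & Zeevi, 2010; Slivkins, 2014). Akhavan et al. (2024) obtain the same exponent for convex bandits, and show that sublinear regret can be impossible without continuity in the context. We do better because the context and the action enter one monotone map through their sum.

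When a potential exists, one might instead cover the class of potentials. Lipschitz convex functions have metric entropy of order $\varepsilon^{-d/2}$ (Bronshtein, 1976). Bounds of the usual form $\varepsilon T+\sqrt{T\varepsilon^{-d/2}}$ therefore give the exponent $(d+2)/(d+4)$, which is larger than ours for every $d$.

**Comparison with other routing work.** Gollapudi et al. (2023) let routed traffic cause congestion, with linear costs and random demand. Awasthi et al. (2022) obtain $\tilde O(\sqrt T)$ policy regret when congestion is determined by the number of uses in a short window. Blum et al. (2010) and Vu et al. (2021) study convergence to equilibrium under fixed demand. Jalota et al. (2023) obtain $O(\sqrt T)$ regret for a market with a varying scalar demand, assuming strongly convex costs and exact responses. To our knowledge, the rates in the second row of the table are new for every $d$, including $d=1$.

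**Comparison with monotone regression.** Online isotonic regression with squared loss is unlearnable when the adversary chooses the covariates freely (Kotłowski et al., 2016). We measure error by the gap function of Fitzpatrick (1988). Rakotomandimby et al. (2024) use that function as a loss for a known operator, whereas our operator is the object being learned. Regret defined by a line integral appears in Gemp & Mahadevan (2016).

**Sources of our techniques.** The forecaster follows the principle of defensive forecasting (Vovk et al., 2005), with sleeping experts (Freund et al., 1997) and the Prod update (Cesa-Bianchi et al., 2007). Exploration uses a logarithmic barrier, as in inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020). The parametrization of monotone graphs is due to Minty (1962). The efficient versions use expected variational inequalities (Zhang et al., 2025), and are close in spirit to forecast hedging (Foster & Hart, 2021). The new ingredients are the experts, each of which describes one point of the unknown graph, and a sharp geometric inequality (Lemma A.3) that converts their gains into routing guarantees.

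## 2 DESCRIPTION OF THE ALGORITHM

This section explains and defines the algorithm. The proofs are in the appendices.

### 2.1 INTUITION BEHIND THE ALGORITHM

Consider one block and take $\delta=1$. Suppose that we forecast the cost vector $p$ at the flow $x$, and that $x$ is optimal for the costs $p$. A large error $\|f(x)-p\|$ need not cause much regret. If $f$ is steep near $x$, a slight rerouting would already remove the discrepancy. A harmful error is one that persists over some distance, so that there is a point $y$ with
$$\langle f(y)-p,\ x-y\rangle=\varepsilon>0 .$$
This says that the pair $(x,p)$ violates monotonicity with the point $(y,f(y))$ of the true graph. We therefore aim for forecasts that rarely violate monotonicity with the graph.

There are too many monotone maps to keep an expert for each. Instead, we keep an expert for each *point* $(y,q)$ that might belong to the graph. There are only $T^{O(d)}$ such points at the precision we need. For each correct point, the squared violations will then sum to $O(\log T)$.

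It remains to show that a harmful forecast offends many correct points. In Minty's coordinates $z=y+q$, a monotone graph becomes the graph of a Lipschitz function on $\mathbb R^d$, even if $f$ has jumps. We show that a violation of size $\varepsilon$ spreads along a tube of radius about $\sqrt\varepsilon$ in these coordinates. In the worst case the tube has constant length, hence volume $\varepsilon^{(d-1)/2}$, and each of its points sees a squared violation of order $\varepsilon^2$. Averaging over the graph gives $\sum_t\varepsilon_t^{(d+3)/2}=O(\log T)$. Hölder's inequality then yields the exponent $(d+1)/(d+3)$.

### 2.2 OUR COST ESTIMATION SCHEME

A *claim* is a pair $a=(y,q)\in[-4,4]^{2d}$. It asserts that $\langle f_j(x)-q,x-y\rangle\ge0$ for all $x$. Its *direction* at $x$ and its *violation* by the forecast $p$ are
$$u_a(x)=\frac{x-y}{\max\{\|x-y\|,\,1/T\}},\qquad v_a(x,p)=\max\{0,\ \langle q-p,\,u_a(x)\rangle\}.$$
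Let $\mathcal A$ be the set of claims whose coordinates are multiples of $T^{-2}$. Block $j$ keeps positive weights $w_{j,a}$ for $a\in\mathcal A$. We write $\bar w_{j,a}$ for these weights normalized to sum to one. The forecast minimizes the weighted squared violation:
$$\hat p_j(x)=\arg\min_{p\in[0,1]^d}\ \sum_{a\in\mathcal A}\bar w_{j,a}\,v_a(x,p)^2+\frac{\|p\|^2}{T}.\tag{2}$$

When a report arrives, each violated claim bets that the forecast was too low in its direction. Correct claims gain weight in expectation. The optimality condition of (2) keeps the total weight essentially from growing.

### 2.3 DEFINING THE ALGORITHM

Let $r_j(\phi)=\sum_{e\in E_j}\phi_e$. Lightly used blocks are rarely observed, so we discount their costs by
$$\beta_e(\phi)=\frac{\gamma}{r_j(\phi)+1/T}\quad(e\in E_j),\qquad\text{where }\ \gamma=\Big(\frac{\log T}{T}\Big)^{\kappa}\ell^{\kappa-1}.$$

---

**Algorithm 1** Routing by betting on monotonicity.

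1. Set $w_{j,a}\leftarrow1$ for all $j$ and all $a\in\mathcal A$.
2. **For** $t=1,\dots,T$:
   1. Receive $b^t$ and $K_t$. Let $c(\phi)=\hat p(b^t+\delta\phi)-\beta(\phi)$.
   2. Route the batch with a load $\phi^t\in K_t$ such that $\langle c(\phi^t),\phi^t-\phi'\rangle\le0$ for all $\phi'\in K_t$. Let $p^t=\hat p(x^t)$.
   3. **For each** block $j$, let $n_j$ be the number of its edges on the reporting vehicle's path. With probability $n_j/d$, update every $a\in\mathcal A$ by
$$w_{j,a}\leftarrow w_{j,a}\Big(1+\frac{v_a(x_j^t,p_j^t)}{20d}\,\big\langle g_j^t-p_j^t,\ u_a(x_j^t)\big\rangle\Big).\tag{3}$$

---

The objective in (2) is continuous in $(x,p)$ and strictly convex in $p$, so $\hat p$ is continuous. By Brouwer's theorem, the map that sends $\phi$ to the projection of $\phi-c(\phi)$ onto $K_t$ has a fixed point. Any fixed point is a valid choice of $\phi^t$. Given $\phi^t$, block $j$ is updated with probability exactly $r_j(\phi^t)/d$.

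## 3 CONCLUSION

We have determined, up to a logarithmic factor, the regret of routing adversarial batches under unknown monotone congestion. Batches smaller than $T^{-1/(d+2)}$ are as hard to route as single vehicles. Above that size, monotonicity alone gives a better rate. The proof of Theorem 1.1 uses only the convexity and compactness of $K_t$ and the observation probabilities. It therefore also applies to other unknown monotone variational inequalities with adversarially changing constraints.

Several questions remain open.

- We store $T^{O(d)}$ weights per block, far more than RLCR, and we have not tested the algorithm empirically. A compact representation of the weights would be valuable.
- For $d>1$, a report covers every edge of each block that the vehicle meets. We do not know the rate when it covers only the edges traversed.
- Theorem 1.3 does not cover networks with cycles whose costs have no potential.
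- Our objective charges a vehicle for the flow it finds on entry. Minimizing $\langle x,f(x)\rangle$, where everyone pays for the final flow, is a different problem when marginal costs are not observed.

## A PROOF OF THEOREM 1.1

The letters $C$ and $c_d$ denote positive constants that may change between lines. They depend only on $d$, except that $C$ may also depend on $L$ when $\delta<\ell$. The domain of $f_j$ is $D=[0,2]^d$ if $\delta=\ell$, and $D=[-1,3]^d$ if $\delta<\ell$. Let $Z=[-2,5]^d$.

We begin with Minty's parametrization, which supplies a $d$-dimensional family of correct claims.

**Lemma A.1.** *For each block $j$, there is a continuous family of claims $a(z)=(y(z),q(z))$, $z\in Z$, such that $y(z)+q(z)=z$ and*
$$\langle f_j(x)-q(z),\ x-y(z)\rangle\ge0\qquad\text{for all }x\in D.$$

*Proof.* We use the identity $4\langle y,q\rangle=\|y+q\|^2-\|y-q\|^2$. Together with monotonicity, it shows that $x+f_j(x)\mapsto x-f_j(x)$ is a well-defined $1$-Lipschitz map into $[-2,3]^d$. Kirszbraun's theorem extends it to a $1$-Lipschitz map $N$ on $\mathbb R^d$. After composing with a projection, we may assume that $N$ takes values in $[-2,3]^d$.

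Let $y(z)=(z+N(z))/2$ and $q(z)=(z-N(z))/2$. Both lie in $[-4,4]^d$ for $z\in Z$. With $z'=x+f_j(x)$, the inner product in the statement equals $\frac14\big(\|z'-z\|^2-\|N(z')-N(z)\|^2\big)\ge0$. □

For $x\in D$ and $p\in[0,1]^d$, define the *energy*
$$\mathcal E_j(x,p)=\frac1{\operatorname{vol}Z}\int_Z v_{a(z)}(x,p)^2\,dz .$$
Every claim has $v_a\le\|q-p\|\le5\sqrt d$, so $\mathcal E_j\le25d$.

To prepare for Appendix C, we allow *any* randomized rule for choosing $\phi^t\in K_t$ and $p^t\in[0,1]^E$ before the report, and keep only the update (3). Write $r_j^t=r_j(\phi^t)$ and $\mathcal E_j^t=\mathcal E_j(x_j^t,p_j^t)$. Using the weights at the start of step $t$, let
$$H_j^t(x,p)=\sum_{a\in\mathcal A}\bar w_{j,a}\,v_a(x,p)\,u_a(x),\qquad I_t=\sum_j r_j^t\,\big\langle f_j(x_j^t)-p_j^t,\ H_j^t(x_j^t,p_j^t)\big\rangle .$$
The quantity $I_t$ measures the expected growth of the total weights. The next lemma shows that the energy is small whenever this growth is small.

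**Lemma A.2.** *For any such rule,*
$$\frac45\,\mathbb E\sum_{t,j}r_j^t\,\mathcal E_j^t\ \le\ Cm\log T+\mathbb E\sum_tI_t .$$
*If $p^t=\hat p(x^t)$, then $I_t\le md^2/T$.*

*Proof.* Fix $j$ and $z$, and let $a\in\mathcal A$ be nearest to $a(z)$. For a claim $a=(y,q)$, write $\tilde v_a(x,p)=\langle q-p,u_a(x)\rangle$. The vector $u_a(x)$ is the projection of $T(x-y)$ onto the unit ball, so it is $T$-Lipschitz in $y$. Hence $|\tilde v_a-\tilde v_{a(z)}|\le6d/T$ for all $x$ and all $p\in[0,1]^d$.

Lemma A.1 gives $\tilde v_{a(z)}(x,f_j(x))\le0$, so $\tilde v_a(x,f_j(x))\le6d/T$. Therefore, with violations evaluated at $(x,p)$,
$$v_a\,\langle f_j(x)-p,\,u_a\rangle=v_a\big(\tilde v_a(x,p)-\tilde v_a(x,f_j(x))\big)\ \ge\ v_a^2-C/T.\tag{4}$$

An update multiplies $w_{j,a}$ by $1+B$, where $B=v_a\langle g-p,u_a\rangle/(20d)$. Since $\|g-p\|\le2\sqrt d$, we have $|B|\le1/2$ and $B^2\le\frac15v_a^2/(20d)$. For $|B|\le 1/2$ we have $\log(1+B)\ge B-B^2$.

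Condition on the history and on $(\phi^t,p^t)$. An update occurs with probability $r_j^t/d$, and the noise has mean zero given that it occurs. By (4) and $v_a^2\ge v_{a(z)}^2-C/T$, the expected increment of $\log w_{j,a}$ is at least
$$\frac{r_j^t}{20d^2}\Big(\frac45\,v_{a(z)}(x_j^t,p_j^t)^2-\frac CT\Big).$$

Let $W_j$ be the total weight in block $j$. Since $\log(1+s)\le s$, the expected increment of $\log W_j$ is at most
$$\frac{r_j^t}{20d^2}\,\big\langle f_j(x_j^t)-p_j^t,\ H_j^t(x_j^t,p_j^t)\big\rangle.$$
The difference $\log W_j-\log w_{j,a}$ starts at $\log|\mathcal A|\le C\log T$ and is never negative. Summing over $t$, averaging over $z$ and summing over $j$ proves the first statement.

The gradient of the objective in (2) is $-2H_j^t(x,p)+2p/T$, and the point $f_j(x)$ is feasible. At the minimizer we therefore have
$$\langle f_j(x)-p,\,H_j^t(x,p)\rangle\le\langle f_j(x)-p,\,p\rangle/T\le d/T.$$
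The second statement follows because $r_j^t\le d$. □

The next lemma is the main step. One violation of monotonicity forces a large energy, however irregular $f_j$ may be.

**Lemma A.3.** *Let $x,y\in D$ with $\|x-y\|\ge1/T$, and let $p\in[0,1]^d$. Then*
$$\langle f_j(y)-p,\ x-y\rangle\le C\big(\|x-y\|\,\mathcal E_j(x,p)\big)^{\kappa}.$$

*Proof.* Let $\varepsilon$ be the left side, and let $\lambda=\|x-y\|$. We may assume $\varepsilon>0$. Note that $\varepsilon\le4d$.

Put $\alpha=y-x$ and $\alpha'=f_j(y)-p$. On $\mathbb R^d\times\mathbb R^d$, consider the quadratic form $Q(\omega,\omega')=\langle\omega,\omega'\rangle$. The point $P_1=(\alpha,\alpha')$ has $Q(P_1)=-\varepsilon$. Define the tube
$$U=\Big\{x+p+\theta(\alpha+\alpha')+\zeta\ :\ \tfrac14\le\theta\le\tfrac12,\ \ \|\zeta\|^2\le\tfrac{\varepsilon}{8d}\Big\}.$$
Both $x+p$ and $y+f_j(y)$ lie in $[-1,4]^d$, and $\|\zeta\|\le1$. Hence $U\subseteq Z$.

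*Step 1: every claim in the tube is violated.* Take $z\in U$ with parameters $\theta$ and $\zeta$. Let $P=(y(z)-x,\ q(z)-p)$. Lemma A.1, applied at the point $y$, gives $Q(P-P_1)\ge0$.

The two components of $P-\theta P_1$ sum to $\zeta$. Thus $P-\theta P_1=(\omega,\zeta-\omega)$ for some $\omega$, and
$$Q(P-\theta P_1)=\langle\omega,\zeta\rangle-\|\omega\|^2\le\tfrac12\|\zeta\|^2-\tfrac12\|\omega\|^2 .$$
Every quadratic form satisfies
$$(1-\theta)\,Q(P)+\theta\,Q(P-P_1)=Q(P-\theta P_1)+\theta(1-\theta)\,Q(P_1).$$
Using $\theta(1-\theta)\ge3/16$ and $\frac12\|\zeta\|^2\le\varepsilon/16$, we get $-(1-\theta)Q(P)\ge\varepsilon/8+\|\omega\|^2/2$. Consequently
$$\langle q(z)-p,\ x-y(z)\rangle=-Q(P)\ \ge\ \frac\varepsilon8+\frac{\|\omega\|^2}2 .$$

Since $y(z)-x=\theta\alpha+\omega$ and $\lambda\ge1/T$, the denominator in $u_{a(z)}(x)$ is at most $\lambda+\|\omega\|$. Let $R=\max\{\lambda,\sqrt\varepsilon\}$. Then
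$$\frac\varepsilon R\,(\lambda+\|\omega\|)\le\varepsilon+\sqrt\varepsilon\,\|\omega\|\le\frac{3\varepsilon}2+\frac{\|\omega\|^2}2\le12\Big(\frac\varepsilon8+\frac{\|\omega\|^2}2\Big).$$
It follows that $v_{a(z)}(x,p)\ge\varepsilon/(12R)$ for all $z\in U$.

*Step 2: the tube is large.* The set $U$ contains a ball of radius $\sqrt{\varepsilon/(8d)}$. It also contains a cylinder of that radius and of length $\|\alpha+\alpha'\|/4$. Hence
$$\operatorname{vol}U\ge c_d\,\varepsilon^{(d-1)/2}\sqrt{\|\alpha+\alpha'\|^2+2\varepsilon}=c_d\,\varepsilon^{(d-1)/2}\sqrt{\|\alpha\|^2+\|\alpha'\|^2}.$$
We have $\|\alpha\|=\lambda$, and $\|\alpha'\|\ge\varepsilon/\lambda$ by Cauchy–Schwarz. So the last square root is at least $\max\{\lambda,\varepsilon/\lambda\}=R^2/\lambda$.

Combining the two steps gives
$$\mathcal E_j(x,p)\ \ge\ c_d\,\frac{\varepsilon^2}{R^2}\cdot\varepsilon^{(d-1)/2}\,\frac{R^2}\lambda=c_d\,\frac{\varepsilon^{(d+3)/2}}{\lambda}.$$
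This is the claim, since $(d+3)/2=1/\kappa$. □

We now bound the regret on one step. The discount $\beta$ pays for blocks that the comparator uses much more heavily than we do.

**Lemma A.4.** *For all $\phi,\phi',p\in[0,1]^E$, with $x=b^t+\delta\phi$,*
$$S_t(\phi,\phi')\le\langle p-\beta(\phi),\,\phi-\phi'\rangle+Cm\gamma+\frac{C\gamma T}{\log T}\sum_jr_j(\phi)\,\mathcal E_j(x_j,p_j).$$

*Proof.* Fix a block $j$. Write $\Delta=\phi_j-\phi'_j$, $r=r_j(\phi)$, $r'=r_j(\phi')$ and $\mathcal E=\mathcal E_j(x_j,p_j)$. Let
$$G(\tau)=\langle f_j(x_j-\tau\Delta)-p_j,\ \Delta\rangle,\qquad 0\le\tau\le\ell .$$
The argument of $f_j$ lies in $D$. The block contributes $\langle p_j,\Delta\rangle+\int_0^1G(s\delta)\,ds$ to $S_t$.

We always have $G(\tau)\le\sqrt d\,\|\Delta\|$. If $\tau\|\Delta\|\ge1/T$, Lemma A.3 also gives $G(\tau)\le C\tau^{\kappa-1}(\|\Delta\|\mathcal E)^\kappa$. We claim that
$$\int_0^1G(s\delta)\,ds\le C\ell^{\kappa-1}(\|\Delta\|\,\mathcal E)^\kappa+C\gamma.\tag{5}$$
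Both cases below use $1/(T\ell)\le\gamma$, which holds because $\gamma T\ell\ge T^{1-\kappa}\ell^\kappa\ge1$.

Case 1: $\delta=\ell$. The values of $s$ with $s\ell\|\Delta\|<1/T$ contribute at most $\sqrt d/(T\ell)$. On the remaining values, use the second bound on $G$ and $\int_0^1s^{\kappa-1}ds=1/\kappa$.

Case 2: $\delta<\ell$. Here $\ell=T^{-1/(d+2)}$, so $\gamma=\ell(\log T)^\kappa\ge\ell$. The Lipschitz condition gives $G(s\delta)\le G(\ell)+Ld\ell$. If $\ell\|\Delta\|<1/T$, then $G(\ell)\le\sqrt d/(T\ell)$. Otherwise the second bound applies at $\tau=\ell$. This proves (5).

Let $A=1+r'/(r+1/T)$. Then $\|\Delta\|\le r+r'\le(r+1/T)A$. Since $A\ge1$ and $\kappa\le1/2$, we have $A^\kappa\le A^{1-\kappa}$. Also, $\ell^{\kappa-1}=\gamma(T/\log T)^\kappa$. Using $X^\kappa A^{1-\kappa}\le X+A$, we bound the first term of (5) by
$$\gamma\Big(\frac{CT}{\log T}\,(r+1/T)\,\mathcal E\Big)^{\kappa}A^{1-\kappa}\ \le\ \frac{C\gamma T}{\log T}\,r\,\mathcal E+C\gamma+\frac{\gamma r'}{r+1/T}.$$
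Finally,
$$\langle p_j,\Delta\rangle=\langle p_j-\beta_j(\phi),\Delta\rangle+\frac{\gamma\,(r-r')}{r+1/T}.$$
The terms containing $r'$ cancel, and $\gamma r/(r+1/T)\le\gamma$. Summing over the blocks completes the proof. □

Lemmas A.2 and A.4 immediately give the following statement, which we also use in Appendix C.

**Lemma A.5.** *If a rule satisfies $\mathbb E\sum_tI_t\le2md^2$, then for arbitrary random $\psi^t\in[0,1]^E$,*
$$\mathbb E\sum_tS_t(\phi^t,\psi^t)\le\mathbb E\sum_t\langle p^t-\beta(\phi^t),\,\phi^t-\psi^t\rangle+Cm\gamma T .$$
*The same holds with a supremum over $\psi^t\in K_t$ inside each sum.*

*Proof of Theorem 1.1.* Algorithm 1 meets the hypothesis of Lemma A.5 by the second statement of Lemma A.2. Its choice of $\phi^t$ makes each inner product on the right nonpositive for all $\psi^t\in K_t$. Hence $R_T\le Cm\gamma T=Cm(T/\ell)^{1-\kappa}(\log T)^\kappa$. □

## B PROOF OF THEOREM 1.2

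The construction mirrors the tubes of Lemma A.3. We hide one sign in each of many cells. The cells are long in the direction that the algorithm controls and thin in the other directions.

Let $h=T^{-\kappa}\ell^{\kappa-1}$ and $\rho=\sqrt{h\ell}$. Since $\ell\ge T^{-1/(d+2)}$, we have $h\le\rho\le\ell\le1$. Direct calculation gives
$$T\,\ell\,\rho^{d-1}h^2=1.\tag{6}$$

**The costs.** Use the rescaled coordinates $\xi=(x_1/\ell,\,x_2/\rho,\dots,x_d/\rho)$. A *cell center* is a point $\nu\in(4\mathbb Z)^d$ of $\xi$-space that corresponds to a flow in $[0,1]^d$. The number of centers is $N\ge4^{-d}/(\ell\rho^{d-1})$.

Fix a smooth function $\chi$, supported in $(-2,2)^d$, with $\chi(\xi)=\xi_1$ on $[-\frac32,\frac32]^d$. Let $M\ge1$ bound the norm of its gradient and the operator norm of its Hessian. Put $c_0=1/(28dM2^d)$. For signs $\sigma_\nu\in\{\pm1\}$, define
$$F_\sigma(x)=\frac12\sum_ix_i+c_0\rho^2\Big[\frac M2\|\xi\|^2+\frac M2\Big(\sum_i\xi_i\Big)^2+\sum_\nu\sigma_\nu\,\chi(\xi-\nu)\Big].$$
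Let $F_0$ be the same function without the last sum.

The bumps have disjoint supports. So the Hessian of the bracket in $\xi$ is $M(I+\mathbf 1\mathbf 1^\top)$ plus a symmetric matrix of norm at most $M$. It is therefore positive semidefinite and has nonnegative entries.

In the coordinates $x$, the Hessian of $F_\sigma$ has norm at most $c_0M(d+2)\le1$. On $[-1,3]^d$ we have $|\xi_i|\le3/\rho$, so each partial derivative is within $c_0M(3d+4)\le1/4$ of $1/2$. Thus $\nabla F_\sigma$ and $\nabla F_0$ have all the properties required in the theorem.

**The network.** Place $\lfloor m/2\rfloor$ gadgets in series between one source and one destination. Each gadget has two parallel edges, and each of these is the first edge of its own block. The other $d-1$ edges of each block cannot be reached from the source and carry only background flow. If $m$ is odd, add an unused block.

In each gadget, one block has costs $\nabla F_0$ and the other has costs $\nabla F_\sigma$. The signs are uniform and independent across cells and gadgets. The adversary cycles through the cell centers and gives every block the corresponding background flow. Every edge reports an independent Bernoulli variable whose mean is its cost.

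The first lemma shows that low regret requires knowing the current sign.

**Lemma B.1.** *Fix a gadget and a step with center $\nu$. Suppose that a fraction $\frac12+\theta$ of the batch uses the block with costs $\nabla F_\sigma$. If $\sigma_\nu\theta\ge0$, the gadget contributes regret at least $c_0h/(8M)$.*

*Proof.* The batch moves $\xi_1$ by at most $\delta/\ell\le1$, so the only active bump is in its linear region. The two blocks have the same background flow, so the terms of $F_0$ that are linear in $\theta$ cancel. Hence the saving from moving to $\theta'$ is $\Psi(\theta)-\Psi(\theta')$, where
$$\Psi(\theta)=c_0h\big(\sigma_\nu\theta+2M(\delta/\ell)\,\theta^2\big).$$
This follows from (1) if $\delta>0$, and directly from the definition if $\delta=0$. By assumption $\Psi(\theta)\ge0$. The feasible choice $\theta'=-\sigma_\nu/(4M)$ has $\Psi(\theta')\le-c_0h/(8M)$. □

The second lemma shows that the sign cannot be learned in time.

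**Lemma B.2.** *For every gadget and step, $\Pr[\sigma_\nu\theta\ge0]\ge1/4$.*

*Proof.* Condition on all the other signs. The sign $\sigma_\nu$ affects observations only on steps with center $\nu$. On those steps $\nabla\chi=(1,0,\dots,0)$, so it affects just one edge. The two possible means on that edge lie in $[\frac14,\frac34]$ and differ by $2c_0h$.

The Kullback–Leibler divergence from one such step is therefore at most $(2c_0h)^2/(3/16)\le22c_0^2h^2$. There are at most $T/N$ earlier steps with center $\nu$, and $T/N\le4^d/h^2$ by (6). By the chain rule, the laws of the history under $\sigma_\nu=1$ and $\sigma_\nu=-1$ have divergence at most $22\cdot4^dc_0^2\le1/2$.

Pinsker's inequality bounds their total variation distance by $1/2$. Therefore
$$\tfrac12\big(\Pr[\theta\ge0\mid\sigma_\nu=1]+\Pr[\theta\le0\mid\sigma_\nu=-1]\big)\ge\tfrac14 .\qquad\square$$

*Proof of Theorem 1.2.* The feasible loads form a product over the gadgets, so the regret on each step is a sum of nonnegative gadget regrets. By the two lemmas, the average of $R_T$ over the signs is at least
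$$\lfloor m/2\rfloor\,\frac{c_0\,Th}{32M}=\lfloor m/2\rfloor\,\frac{c_0}{32M}\,(T/\ell)^{1-\kappa}.$$
Some choice of signs does at least as badly as the average. □

RLCR also normalizes $f_e(0)=0$. To meet this condition when $d=1$, $\delta=0$ and $T\ge64$, omit the center $\nu=0$ and subtract $1/2$ from all costs and reports. At least half the centers remain, so the divergence in Lemma B.2 is still below $1/2$. All paths have equal length, so the subtraction does not change the regret. The bound $\Omega(|E|T^{2/3})$ therefore holds in their exact model.

## C PROOF OF THEOREM 1.3

Fix a step with $k$ source–destination pairs. We can minimize a linear function over $K_t$ with $k$ shortest path computations, provided that its coefficients are nonnegative or the network is acyclic. Call a load an *$n$-load* if its coordinates are multiples of $1/(kn)$.

We use the following guarantee of Kalai & Vempala (2005). Given cost vectors $c_1,\dots,c_n\in[-1,1]^E$, Follow the Perturbed Leader chooses on iteration $i$ a minimizer over $K_t$ of $c_1+\dots+c_{i-1}+\pi$, where $\pi$ is uniform on $[0,\sqrt n]^E$. For every cost sequence, its expected choices $\bar\phi_i$ satisfy
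$$\max_{\phi'\in K_t}\sum_{i=1}^n\langle c_i,\ \bar\phi_i-\phi'\rangle=O(|E|^2\sqrt n).$$

This lets us replace a fixed point by a distribution.

**Lemma C.1.** *Let $c$ be any map from $n$-loads to $[-\Lambda,\Lambda]^E$. Suppose that $c$ is nonnegative or that the network is acyclic. With $n$ evaluations of $c$ and $kn^2$ shortest path computations, we can produce a random distribution $\mu$ on feasible $n$-loads such that*
$$\operatorname{gap}(\mu):=\max_{\phi'\in K_t}\mathbb E_{\phi\sim\mu}\langle c(\phi),\,\phi-\phi'\rangle$$
*has expectation at most $O(\Lambda|E|^2/\sqrt n)$.*

*Proof.* On iteration $i$, let $\phi_i$ be the average of $n$ independent choices of Follow the Perturbed Leader, each of which uses one path per pair. Then set $c_i=c(\phi_i)/\Lambda$. The quoted bound holds for the realized cost sequence. Also, $\mathbb E\|\phi_i-\bar\phi_i\|_1\le|E|/\sqrt n$. Let $\mu$ be uniform on $\phi_1,\dots,\phi_n$. □

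*Proof of Theorem 1.3(a).* Apply Lemma C.1 to the coordinatewise positive part
$$c(\phi)=\big(\hat p(b^t+\delta\phi)-\beta(\phi)\big)_+\in[0,1]^E .$$
Each evaluation solves the $m$ convex quadratic programs (2). Choose a polynomial $n$ so that the expected gap is at most $1/T$. Draw $\phi^t\sim\mu$, set $p^t=\hat p(x^t)$, and update by (3).

By (1), or directly if $\delta=0$, a single $\phi^*\in K_t$ maximizes $S_t(\phi,\cdot)$ for every $\phi$. Obtain $\psi^t$ from $\phi^*$ by setting to zero the coordinates where $c(\phi^t)$ vanishes. Costs are nonnegative, so removing flow cannot increase the potential. Thus $S_t(\phi^t,\phi^*)\le S_t(\phi^t,\psi^t)$, and this is also immediate when $\delta=0$.

By construction, $\langle p^t-\beta(\phi^t),\psi^t\rangle=\langle c(\phi^t),\phi^*\rangle$. Since $p^t-\beta(\phi^t)\le c(\phi^t)$ coordinatewise, we obtain
$$\langle p^t-\beta(\phi^t),\ \phi^t-\psi^t\rangle\le\langle c(\phi^t),\ \phi^t-\phi^*\rangle .$$
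The right side has expectation at most $1/T$, because $\phi^*$ does not depend on the draw. Lemmas A.2 and A.5 now give $R_T\le1+Cm\gamma T$. □

Without a potential, the best comparator depends on the load drawn. We then need each sampled load to be nearly optimal for its own forecast. We achieve this by solving a sequence of monotone problems.

*Proof of Theorem 1.3(b).* Let $\Pi$ denote quantities that are bounded by polynomials in $T$ and $|E|$ and do not depend on $n$.

Let $\mathcal M$ be the set of tuples $\tilde f=(\tilde f_j)$, where each $\tilde f_j$ is a monotone map from the grid $\{0,\frac1{kn},\dots,1\}^d$ to $[0,1]^d$. This is a polytope with polynomially many variables and constraints. It contains the true maps $f^*_j(\phi_j)=f_j(b_j^t+\delta\phi_j)$.

*Step 1: responding to one $\tilde f\in\mathcal M$.* Apply Lemma C.1 to
$$c(\phi)=\tilde f(\phi)-\beta(\phi)+\phi/T,$$
whose entries are bounded by $2+\gamma T$. Let $\bar\phi$, $\bar c$ and $p$ be the means of $\phi$, $c(\phi)$ and $\tilde f(\phi)$ under the resulting $\mu$.

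The map $-\beta$ is the gradient of the convex function $-\gamma\sum_j\log(r_j+1/T)$. Hence $c$ is $(1/T)$-strongly monotone. Applying this to two independent samples from $\mu$ gives $\mathbb E_\mu\langle c(\phi)-\bar c,\phi-\bar\phi\rangle\ge\frac1T\mathbb E_\mu\|\phi-\bar\phi\|^2$. Therefore
$$\frac1T\,\mathbb E_\mu\|\phi-\bar\phi\|^2+\max_{\phi'\in K_t}\langle\bar c,\ \bar\phi-\phi'\rangle\le\operatorname{gap}(\mu).\tag{7}$$

Both terms on the left are nonnegative. We have $\bar c=p-\mathbb E_\mu\beta+\bar\phi/T$, and $\beta$ is bounded by $\Pi$ and $\Pi$-Lipschitz. So (7) implies
$$\mathbb E_\mu\max_{\phi'\in K_t}\langle p-\beta(\phi),\ \phi-\phi'\rangle\le|E|/T+\Pi\sqrt{\operatorname{gap}(\mu)}.\tag{8}$$

Define an affine function on $\mathcal M$ by
$$J(f')=\mathbb E_\mu\sum_j\big\langle f'_j(\phi_j)-p_j,\ \ r_j(\phi)\,H_j^t(b_j^t+\delta\phi_j,\,p_j)\big\rangle .$$
The second argument of each inner product is $CT$-Lipschitz in $\phi$. If we evaluated it at $\bar\phi$ instead, $J(\tilde f)$ would vanish, by the definition of $p$. Hence (7) also gives
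$$J(\tilde f)\le\Pi\sqrt{\operatorname{gap}(\mu)}.\tag{9}$$
By Lemma C.1 and Jensen's inequality, a polynomial $n$ makes the terms $\Pi\sqrt{\operatorname{gap}(\mu)}$ in (8) and (9) at most $1/T$ in expectation.

*Step 2: handling the unknown $f^*$.* Run projected online gradient ascent on $\mathcal M$ for $n'$ iterations. Answer the iterate $\tilde f^i$ with the triple $(\mu^i,p^i,J^i)$ from Step 1, and use $J^i$ as its reward function. Each projection is a convex quadratic program.

For every reward sequence, the average regret of this method is $O(D_0G_0/\sqrt{n'})$, where $D_0$ bounds the diameter of the domain and $G_0$ bounds the gradients (Zinkevich, 2003). Both are polynomial here. So a polynomial $n'$ ensures that
$$\frac1{n'}\sum_iJ^i(f^*)\le\frac1{n'}\sum_iJ^i(\tilde f^i)+\frac1T.\tag{10}$$

Now choose $i$ uniformly, draw $\phi^t\sim\mu^i$, set $p^t=p^i$, and update by (3). The expectation of $I_t$ equals that of the left side of (10), which is at most $2/T$ by (9). Lemma A.5 therefore applies. Together with (8), it gives
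$$R_T\le|E|+1+Cm\gamma T\le Cm\gamma T,$$
since $|E|=md$ and $\gamma T\ge1$. □
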